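# THE EXACT EXPRESSIVE POWER OF MEMORY-AUGMENTED GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Memory augmentation joins every node of a graph to an auxiliary node and runs a standard graph neural network (GNN) on the result. It is known to separate a graph from its proper covers. We replace this sufficient condition by a necessary and sufficient one. For every backbone that pools the closed neighborhood and identifies multisets up to proportionality, and for the plain ReLU GCN under either standard normalization, two nodes are separable exactly when color refinement separates them in an explicit bipartite double of the graph. Only the parity of the depth matters in the limit, and one network of depth $O(n^3)$ attains the limit for its parity on all graphs with at most $n$ nodes. The proof rests on a convergence theorem for color refinement in which nodes forget their own color, which also characterizes GCN without memory. The limit lies strictly below the Weisfeiler-Leman test. Attention closes the gap: a memory-augmented GAT with two scalar heads and no skip connection matches that test round for round, on graphs of all sizes.

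## 1 INTRODUCTION

Message passing GNNs compute a node's representation by repeatedly aggregating over its neighborhood. Their power to separate nodes is bounded by color refinement, also called the Weisfeiler-Leman (WL) test. The bound is attained by networks that count neighbors and give the node's own state a separate weight (Xu et al., 2019; Morris et al., 2019). The two most widely used architectures are not of this form. GCN (Kipf & Welling, 2017) and GAT (Veličković et al., 2018) normalize their messages and treat the node as one of its own neighbors.

The paper *Memory-Augmented Design of Graph Neural Networks*, cited below as [Mem], strengthens such backbones by adding a memory node. Its main result, Theorem 2, concerns a graph $G$ that covers a graph $G'$ and has a different feature multiset. For each such pair, some two-layer augmented network labels $G$ positively and $G'$ negatively.

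Three questions remain. The theorem says nothing about other pairs. Its justification for GCN does not cover symmetric normalization on irregular graphs. Finally, [Mem] asserts that augmented backbones are as strong as the best message passing networks, but the argument does not show that a node can recover its own state.

Other work does not answer these questions. Characterizations of networks with a global readout (Barceló et al., 2020) or mean aggregation (Schönherr & Lutz, 2025) assume separate access to the node's state. For plain GCN, Geerts et al. (2021) give a WL upper bound and show that WL cannot be simulated. We know of no exact characterization. Our contributions are the following.

- We identify a representation limit for augmented networks that holds at every depth. It is color refinement on a bipartite double of the graph.
- We prove that the limit is attained, under the backbone hypothesis of [Mem] and for both normalizations of GCN. This determines exactly which node labelings these networks can express, and it contains Theorem 2 of [Mem].
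- We settle the assertion of maximal power. It is false for GCN and true for GAT.

## 2 REPRESENTATION LIMITS OF MEMORY-AUGMENTED MESSAGE PASSING

Graphs $G=(V,E)$ are finite, nonempty, simple and undirected. Features $X_v$ come from a finite set and are one-hot encoded. The augmented graph $G^*$ has node set $V^*=V\cup\{\omega\}$, where the memory node $\omega$ is adjacent to all of $V$. Its embedding $X_\omega$ is one further basis vector.

Let $N[v]$ be the closed neighborhood of $v$ in $G^*$, and put $d_v=|N[v]|$ and $D=\mathrm{diag}(d_v)$. Let $B$ be the adjacency matrix of $G^*$ plus the identity. Networks run on $G^*$, starting from $h^{(0)}_v=X_v$. They *separate* two nodes if the final states differ.

A *pooling backbone*, the form analyzed in Section 3.1 of [Mem], has layers

$$h_v^{(t+1)}=\mathsf{AGG}_{\vartheta_t}\big(\{\!\{h_u^{(t)}:u\in N[v]\}\!\}\big).\tag{1}$$

A *GCN backbone* has layers

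$$H^{(t+1)}=\mathrm{ReLU}\big(\hat A H^{(t)}W_t\big),\qquad \hat A=D^{\beta/2-1}BD^{-\beta/2}.\tag{2}$$

Here $\beta=0$ gives mean normalization and $\beta=1$ gives the symmetric normalization of Kipf and Welling. For pooling backbones we set $\beta=0$.

Color refinement on a colored graph starts from the given colors $\mathrm{wl}_0$. The color $\mathrm{wl}_{t+1}(x)$ consists of $\mathrm{wl}_t(x)$ and the multiset of $\mathrm{wl}_t$-colors of the neighbors of $x$. The *stable color* of $x$ is the sequence of all these colors, so it can be compared across graphs. A partition is *equitable* if nodes in the same class have equally many neighbors in every class. We use two standard facts.

- A stable color determines the initial color and the multiset of stable colors of the neighbors.
- Stable colors are constant on the classes of any equitable partition that refines the initial coloring.

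**Definition 1.** The *seeded double* of $G$ is the bipartite graph with two nodes $v^0,v^1$ for each $v\in V^*$, in which $v^0$ and $u^1$ are adjacent exactly when $u\in N[v]$. All nodes $v^0$ have one blank color. The node $v^1$ is colored by its *seed*

$$s_v=\sum_{u\in N[v]}d_u^{-\beta/2}X_u .$$

We write $\chi_i(v)$ for the stable color of $v^i$, and read the index $i$ modulo 2.

**Theorem 1.** *Let $v,v'$ be nodes of two augmented graphs and let $L\ge1$. If $\chi_L(v)=\chi_L(v')$, then $h^{(L)}_v=h^{(L)}_{v'}$ for every network of the form (1) or (2). This remains true if (2) has bias terms and an arbitrary activation.*

All proofs are in the appendix.

**Remark 1.** For pooling backbones and nodes of the original graphs, the same bound holds with any number of memory nodes and any fixed initial memory embeddings. See Appendix A.3.

## 3 OUR RESULTS

### 3.1 MEMORY AUGMENTATION

We use condition $\mathbf C_1$ of [Mem], and need it only for finite sets of states.

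[$\mathbf C_1$] For every finite set of states and every size bound, some parameter $\vartheta$ makes $\mathsf{AGG}_\vartheta$ take different values on any two multisets whose multiplicity functions are not proportional.

The usual proof that a GNN matches WL refines a partition layer by layer. That argument is unavailable here, because a layer can merge nodes that the previous layer separated. The following process describes what happens instead.

**Definition 2.** Let $P$ be a real square matrix indexed by a finite set $S$, and let $Y$ be a matrix with rows indexed by $S$. *Forgetful refinement* assigns the colors

$$c_1(v)=(PY)_v,\qquad c_{t+1}(v)=\Big(\sum_{u:\,c_t(u)=c}P_{vu}\Big)_{c}.$$

Thus $c_{t+1}(v)$ is a finitely supported vector indexed by the colors at time $t$. We call $P$ *reversible* if $\pi_uP_{uv}=\pi_vP_{vu}$ for some positive weights $\pi$.

For an augmented graph, let $\Omega=\{u:N[u]=V^*\}$, a set that contains $\omega$. Put $\delta_u=d_u/d_\omega$. We apply Definition 2 with

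$$P_{vu}=\frac{B_{vu}\,\delta_u^{-\beta}}{|\Omega|},\qquad Y_u=|\Omega|\,\delta_u^{\beta/2}X_u.\tag{3}$$

This $P$ is reversible with $\pi_u=\delta_u^{-\beta}$, and $c_1(v)=d_\omega^{\beta/2}s_v$.

A normalized layer sees these colors only up to a positive factor. The first lemma shows that memory removes the ambiguity. It develops the observation of [Mem] that the memory node supplies a unit of counting.

**Lemma 1.** *For the colors defined by (3), over all graphs and for every $t\ge1$:*

*(i) $c_{t+1}(v)$ determines $c_t(\omega)$;*

*(ii) two colors at time $t$ that are proportional are equal.*

**Lemma 2.** *Take a pooling backbone satisfying $\mathbf C_1$, or either GCN backbone. For every finite family of graphs there are parameters under which $h_v^{(t)}$ determines $c_t(v)$ throughout the family, for all $t\ge1$. For GCN, the hidden width is at most the total number of nodes in the augmented family.*

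The main step is that, under reversibility, every distinction lost after time 1 eventually returns and then persists at all times of its parity.

**Lemma 3.** *Let $P$ be any reversible matrix on $m$ nodes, let $Y$ be arbitrary, and let $t\ge m^3$. Then $c_t(u)=c_t(v)$ if and only if $c_\tau(u)=c_\tau(v)$ for every $\tau\ge1$ with $\tau\equiv t\pmod 2$.*

The bound does not depend on the entries of $P$ or on its spectral gap.

As in [Mem], $G$ is *locally indistinguishable* to $G'$ if some surjective local isomorphism $G\to G'$ preserves features. We use only that such a map is onto and preserves features and degrees.

**Theorem 2.** *Take a pooling backbone satisfying $\mathbf C_1$, or either GCN backbone. For all $n$ and $L\ge2$ there is a single $L$-layer network with one memory node such that the following hold for all graphs $G,G'$ with at most $n$ nodes and all $v\in V$, $v'\in V'$.*

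*(i) If $L\ge(2n+2)^3$, then*

$$h_v^{(L)}=h_{v'}^{(L)}\iff\chi_L(v)=\chi_L(v').$$

*(ii) If $G$ is locally indistinguishable to $G'$ and their feature multisets differ, then $h^{(L)}_v\ne h^{(L)}_{v'}$. For $\beta=0$, different feature multisets alone suffice.*

*(iii) If $\beta=0$ and $L\ge3$, the network separates $v$ and $v'$ whenever any $L$-layer network of the form (1) does.*

Part (i) is the converse of Theorem 1, so no network of the same kind with the same depth parity separates more. Part (ii) with $L=2$, followed by a readout, gives Theorem 2 of [Mem]. It includes the symmetric normalization left open there. For arbitrary labelings we obtain a complete answer.

**Corollary 1.** *Fix a backbone as in Theorem 2 and a binary labeling of the nodes of finitely many graphs. The following are equivalent.*

*(a) Some augmented network of depth at least one, followed by a node-wise MLP, outputs a value above $0.5$ exactly on the positive nodes.*

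*(b) The labeling is a function of $\chi_0$, or it is a function of $\chi_1$.*

The loss relative to WL has a spectral cause.

**Corollary 2.** *Let $B$ be formed for the disjoint union of $G^*$ and $G'^*$. Suppose that $\lambda+\mu\neq0$ for all eigenvalues $\lambda,\mu$ of $B$, including $\lambda=\mu$. Then $\chi_0$ and $\chi_1$ both induce the stable WL partition of this union.*

### 3.2 TWO CANONICAL DESIGNS: GCN AND GAT

**GCN.** Lemma 3 does not require a memory node. It also applies to GCN on the original graph and to the truncated diffusion matrices used as edge weights in [Mem], since all these operators are reversible.

Given $P$ and one-hot features $X$, call a pair of partitions $(Q_0,Q_1)$ *admissible* if $PX$ is constant on the classes of $Q_1$, and $P\mathbf 1_C$ is constant on the classes of $Q_{1-i}$ for every class $C$ of $Q_i$, $i=0,1$.

**Corollary 3.** *Let $P$ be reversible on $m$ nodes, and consider layers $H\mapsto\mathrm{ReLU}(PHW+\mathbf 1b^\top)$. There is a coarsest admissible pair $(Q_0,Q_1)$. Every network with $L\ge1$ layers is constant on the classes of $Q_{L\bmod2}$. For every $L\ge m^3$, some $L$-layer network separates all these classes.*

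**GAT.** A scalar attention head maps the states linearly to numbers $y_u$ and outputs

$$\sigma\Big(\sum_{u\in N[v]}\alpha_{vu}y_u\Big),\qquad \alpha_{vu}\propto\exp g(ay_v+by_u),\qquad\sum_{u\in N[v]}\alpha_{vu}=1.$$

Here $g$ is LeakyReLU with negative slope $\kappa\in[0,1)$, and $\sigma$ is ELU or ReLU. The outputs of the heads are concatenated. Placing the kink of $g$ at $y_u=y_v$ lets a node identify its own state among the messages it receives.

**Theorem 3.** *There is a sequence of GAT layers, each with two scalar heads and no skip connection, such that for every $L\ge1$ and all nodes $v,v'$ of augmented graphs of any size,*

$$h_v^{(L)}=h_{v'}^{(L)}\iff \mathrm{wl}_L(v)=\mathrm{wl}_L(v'),$$

*where color refinement is run on the augmented graphs.*

Color refinement on $G^*$ refines that on $G$, since the memory's color can be deleted from each multiset. The maximal power asserted in [Mem] therefore holds for GAT. Section 5 shows that it fails for GCN.

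**Remark 2.** The criterion in Theorem 2(i) is exact, but we do not claim that the cubic depth is optimal. Section 5 gives only a linear lower bound. All results assume exact arithmetic and concern representation rather than training.

## 4 OTHER RELATED WORK

Geerts et al. (2021) show that GCN is at most one round ahead of WL, and that an additional self-weight lets it simulate WL. We characterize the unmodified layer. The triangular ReLU construction in Lemma 2 follows their method and that of Morris et al. (2019).

Amir et al. (2023) and Bravo et al. (2024) match WL by choosing analytic parameters generically, an idea we use in Theorem 3. Kojelis & Lutz (2026) obtain rational weights assuming Schanuel's conjecture. These constructions use sum aggregation and a separate self term. Zhang & Xie (2020) restore cardinality information to attention by changing the layer, whereas Theorem 3 changes only the input graph.

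Rosenbluth et al. (2024) compare virtual nodes with global attention as uniform function approximators. Sälzer et al. (2026) use a uniquely marked node to count with mean aggregation. Both models give a node access to its own state.

The uncolored graph of Definition 1 is the extended bipartite double of $G^*$ (Brouwer et al., 1989). Equitable pairs of row and column partitions appear in Grohe et al. (2014), where refinement is monotone. The period two in Lemma 3 resembles the theorem of Goles & Olivos (1980) on symmetric threshold networks. Our proof instead uses the classical bound on the number of zeros of an exponential sum.

## 5 EXAMPLES

The following examples apply to both values of $\beta$.

**Features can be lost.** Take the hexagon of Figure 1 in [Mem], whose three features repeat periodically. All six seeds are equal, so rotation is an automorphism of the seeded double. By Theorem 1, all six nodes have the same state after every layer of (1) or (2), although their features differ.

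**Structure can be lost.** Take two wheels, each with a red hub and a rim of length four. Color one rim red, blue, red, blue, and the other red, red, blue, blue. Two rounds of WL separate the hubs. This remains true if features are replaced by seeds, so the failure below is not a loss in the first layer.

Write $\bar a$ for the rim node opposite $a$. The only nonadjacent pairs across the double are $(a^0,\bar a^1)$, and

$$s_{\bar a}=s_{\rm hub}-5^{-\beta/2}X_a.$$

Let $f$ be a feature-preserving bijection between the rims. Map $a^0$ to $f(a)^0$ and $\bar a^1$ to $\overline{f(a)}^{\,1}$, and match the corresponding copies of the hub and the memory. This is an isomorphism of seeded doubles. Hence no network (1) or (2), of any depth, separates the hubs. A two-layer augmented GAT does.

**Parity matters.** In the same wheels, $a$ and $f(a)$ have equal $\chi_0$ but different seeds. They can be separated at every sufficiently large odd depth and at no even depth.

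**Linear depth is necessary.** Take a path $u_1,\dots,u_{2k+1}$, $k\ge3$, with three features repeating periodically. The nodes $u_3,\dots,u_{2k-1}$ have equal seeds and degrees. By induction, $h^{(t)}$ is constant on $u_{t+2},\dots,u_{2k-t}$ for $t\ge1$. So $u_k$ and $u_{k+1}$ are not separated at depths $1,\dots,k-2$.

Both $\chi_0$ and $\chi_1$ distinguish them. In the double, their distances to a node of degree 3, through nodes of degree at most 4, are $k-1$ and $k$. The threshold in Theorem 2(i) must therefore be at least $n/2-O(1)$.

## 6 CONCLUSIONS

Memory-augmented GCNs and pooling networks satisfying $\mathbf C_1$ express exactly the labelings determined by one side of the seeded double. Memory-augmented GAT attains the full WL bound. It remains open whether forgetful refinement always converges in a linear number of rounds.

## A APPENDIX

### A.1 PROOF OF THEOREMS

We write $|c|$ for the sum of the entries of a vector $c$.

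*Proof of Theorem 1.* The color $\chi_1(v)$ determines $s_v$ and $d_v$. These determine $h_v^{(1)}$: for (1), the seed lists the multiplicities of the input multiset, and for (2), we have $(\hat AX)_v=d_v^{\beta/2-1}s_v$.

Suppose that $h_u^{(t)}$ is a function of $\chi_t(u)$. The color $\chi_{t+1}(v)$ determines the multiset $\{\!\{\chi_t(u):u\in N[v]\}\!\}$. It therefore determines $d_v$ and the multiset of pairs $(d_u,h^{(t)}_u)$ over $N[v]$, and hence $h_v^{(t+1)}$. □

*Proof of Lemma 1.* Fix a graph and a time $t\ge1$. The nodes of $\Omega$ have equal rows in $P$, so they share a color. The number $|c_t(v)|$ is a sum over $u\in N[v]$ of positive weights that do not depend on $v$. It is therefore strictly smaller outside $\Omega$ than on $\Omega$.

Every $N[v]$ contains $\Omega$. Thus $c_t(\omega)$ is the unique color $c$ in the support of $c_{t+1}(v)$ that maximizes $|c|$, which proves (i). The entry of $c_{t+1}(v)$ at this color is $\sum_{u\in\Omega}P_{vu}=1$.

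Proportional colors at time $t+1$ have the same support, so they have entry 1 at the same position and are equal. At time 1, the memory coordinate of every color is 1. This proves (ii). □

*Proof of Lemma 2.* For a pooling backbone, choose each layer by applying $\mathbf C_1$ to the finitely many states that occur in the family. Then $h_v^{(1)}$ determines $c_1(v)$ up to a factor. Suppose that $h^{(t)}$ determines $c_t$. Then $h_v^{(t+1)}$ determines the multiplicities of the colors $c_t$ on $N[v]$ up to a common factor, that is, it determines $c_{t+1}(v)$ up to a factor. In both cases Lemma 1(ii) removes the factor.

For GCN we maintain the invariant

$$h_v^{(t)}=\gamma_t(G)\,d_v^{-\beta/2}\,\varphi_t(c_t(v)),\tag{4}$$

where $\gamma_t(G)>0$ and the vectors $\varphi_t(c)$, for colors $c$ occurring in the family, are linearly independent. This implies that the state determines the color.

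Let $\Phi_t$ be the matrix with rows $\varphi_t(c)$, and let $\Phi_0=I$. With $c=c_{t+1}(v)$, we have

$$(\hat AH^{(t)})_v=\gamma_{t+1}(G)\,d_v^{-\beta/2}\,|c|^{\beta-1}\,c\,\Phi_t.\tag{5}$$

For $\beta=0$, this holds with every $\gamma_t=1$, because $c/|c|$ is the distribution of colors on $N[v]$, or of features when $t=0$. For $\beta=1$, it holds with $\gamma_1=d_\omega^{-1/2}$ and $\gamma_{t+1}=\gamma_t|\Omega|/d_\omega$ for $t\ge1$. The latter uses (4) and the identity $1/d_u=P_{vu}|\Omega|/d_\omega$ for $u\in N[v]$.

By Lemma 1(ii), the $k$ colors at time $t+1$ have distinct normalizations $c/|c|$. Choose a linear functional $\ell$ that takes distinct values $r_1<\dots<r_k$ on them, and put $r_0=r_1-1$. Since $\Phi_t$ has independent rows, there is a matrix $W_t$ with

$$c\,\Phi_tW_t=\big(\ell(c)-r_{j-1}|c|\big)_{j=1}^k .$$

ReLU is positively homogeneous, so (5) gives (4) at time $t+1$, where the $i$th color $c$ has

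$$\varphi_{t+1}(c)=|c|^\beta\big(\mathrm{ReLU}(r_i-r_{j-1})\big)_{j=1}^k.$$

These vectors form a triangular matrix with positive diagonal. The width $k$ is at most the number of nodes. □

*Proof of Lemma 3.* **Step 1: a separated pair is rarely merged again.** Suppose that $c_\tau(u)\ne c_\tau(v)$ for some $\tau\ge1$. We claim that $c_{\tau+2j}(u)=c_{\tau+2j}(v)$ for at most $m-1$ integers $j\ge0$.

Some coordinate of $c_\tau$ is a vector $x\in\mathbb R^S$ with $x_u\ne x_v$. It has the form $x=Py$, where $y$ is a column of $Y$ or the indicator of a color at time $\tau-1$. If a vector is a function of $c_t$, then its image under $P$ is a function of $c_{t+1}$. Hence $P^{2j}x$ is a function of $c_{\tau+2j}$.

The matrix $P$ is self-adjoint for the inner product weighted by $\pi$, so it is diagonalizable with real eigenvalues. Since $x$ lies in its range, $x$ is a sum of eigenvectors with nonzero eigenvalues. Consequently

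$$F(j):=(P^{2j}x)_u-(P^{2j}x)_v=\sum_{i=1}^k a_i\mu_i^{\,j}\qquad(j\ge0),$$

with $k\le m$ and distinct $\mu_i>0$. The sum is not identically zero, since $F(0)\neq0$. Such a sum has at most $k-1$ real zeros: divide by $\mu_1^{\,j}$, differentiate, and apply Rolle's theorem inductively. Equality of the colors at time $\tau+2j$ forces $F(j)=0$, which proves the claim.

**Step 2: a partition repeats early.** Call an odd time *bad* if it merges a pair that was separated at an earlier odd time. Apply Step 1 to each pair at its first odd time of separation. This shows that there are at most $K=\binom m2(m-1)$ bad times.

Among the first $K+m+1$ odd times, at least $m+1$ are not bad. At each of these, the color partition refines the partitions at all earlier odd times. A refining chain contains at most $m$ distinct partitions. So two odd times $t_0<t_1$ have the same partition, with

$$t_0\le2(K+m)-1=m^3-(2m-1)(m-1)\le m^3.$$

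**Step 3: conclusion.** The partition at time $t$ determines the partition at time $t+1$. From $t_0$ on, the partitions therefore have the even period $t_1-t_0$. A pair merged at a time $t\ge t_0$ is merged at infinitely many times of that parity. By Step 1, it is never separated at a time of that parity. The converse is immediate. □

For later use, let $\Pi_0$ and $\Pi_1$ be the color partitions at large even and large odd times. Lemma 3 and Definition 2 give:

**(E)** The partition $\Pi_1$ refines the partition by $c_1$. For every class $C$ of $\Pi_i$, the vector $P\mathbf 1_C$ is constant on the classes of $\Pi_{1-i}$.

*Proof of Theorem 2.* Apply Lemma 2 to the family of all graphs with at most $n$ nodes, which is finite up to isomorphism. Suppose that $h_v^{(L)}=h_{v'}^{(L)}$. Then $c_L(v)=c_L(v')$, and repeated use of Lemma 1(i) gives

$$c_t(\omega)=c_t(\omega')\qquad(1\le t<L).\tag{6}$$

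**Part (i).** By Theorem 1, it remains to deduce $\chi_L(v)=\chi_L(v')$. Work on the disjoint union $S=V^*\sqcup V'^*$, taking two copies if $G=G'$. Use the block diagonal matrix $P$ whose blocks are given by (3). Since $|S|\le2n+2$, Lemma 3 places $v,v'$ in one class of $\Pi_{L\bmod2}$. It also gives $c_{L+2}(v)=c_{L+2}(v')$. Applying Lemma 1(i) twice shows that $\omega,\omega'$ share a class in both $\Pi_0$ and $\Pi_1$.

We now remove the weights from (E). First, $\delta_u^\beta$ is constant on every class of either partition. This is trivial for $\beta=0$, so let $\beta=1$. By (E) and induction, every vector $P^k\mathbf 1$ is constant on the classes of both partitions. On each graph, $P$ is a positive multiple of $BD^{-1}$. That matrix is column stochastic and fixes the vector $(d_u)$. Its square is entrywise positive, because every closed neighborhood contains the memory node. The Perron-Frobenius theorem gives

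$$\lim_{k\to\infty}\frac{(P^k\mathbf 1)_u}{(P^k\mathbf 1)_\omega}=\delta_u\qquad(u\in V^*),$$

and likewise in $G'^*$. The denominators agree in the two graphs, since $\omega,\omega'$ share a class. So $\delta^\beta$ has a single value $w_C$ on each class $C$.

It now follows from (E) that, for a class $C$ of $\Pi_i$, the ratio

$$\frac{|N[u]\cap C|}{|\Omega(u)|}=w_C\,(P\mathbf 1_C)_u\tag{7}$$

is constant on each class of $\Pi_{1-i}$. Here $\Omega(u)$ is $\Omega$ or $\Omega'$, according to the graph containing $u$. Taking $u=\omega$ and $u=\omega'$ gives $|C\cap V^*|/|\Omega|=|C\cap V'^*|/|\Omega'|$. Therefore

$$|c_1(\omega)|=\sum_{C\in\Pi_0}w_C^{-1/2}\,|C\cap V^*|=\frac{|\Omega|}{|\Omega'|}\,|c_1(\omega')|.$$

By (6), $|\Omega|=|\Omega'|$. Summing the class sizes then gives $d_\omega=d_{\omega'}$.

Place $\Pi_i$ on side $i$ of the union of the two doubles. By (7), the resulting partition is equitable. It refines the initial coloring, because $s_u=d_\omega^{-\beta/2}c_1(u)$ is constant on the classes of $\Pi_1$. Stable colors are constant on its classes, so $\chi_L(v)=\chi_L(v')$.

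**Part (ii).** By (6), it suffices to show that $c_1(\omega)\neq c_1(\omega')$. For $\beta=0$, these vectors are the feature histograms of the augmented graphs, which differ. For $\beta=1$,

$$|c_1(\omega)|=1+\sqrt{|V|+1}\,\sum_{u\in V}d_u^{-1/2}.$$

The local isomorphism is onto and preserves degrees. It is not injective, since the feature multisets differ. Both factors in the last term are therefore strictly larger for $G$ than for $G'$.

**Part (iii).** For $\beta=0$ we have $|c_1(\omega)|=d_\omega$ and $|c_2(\omega)|=d_\omega/|\Omega|$. Since $L\ge3$, equation (6) gives $|\Omega|=|\Omega'|$. On these two graphs, $c_1(u)$ determines the feature multiset of $N[u]$, and $c_{t+1}(u)$ determines its multiset of $c_t$-colors. By induction, the state at layer $t$ of any pooling network is a function of $c_t$. So no such network separates $v,v'$ at layer $L$. □

*Proof of Theorem 3.* We construct positive numbers $y_u$, linear in $h_u^{(t)}$, such that $y_u=y_{u'}$ exactly when $\mathrm{wl}_t(u)=\mathrm{wl}_t(u')$, over all augmented graphs. For $t=0$, assign distinct positive numbers to the basis vectors.

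Give the next layer two heads, with $(a,b)=(0,\theta)$ for some $\theta>0$, and $(a,b)=(-1,1)$. Both weighted averages are positive, so $\sigma$ leaves them unchanged. Both are functions of $\mathrm{wl}_{t+1}(v)$.

Consider nodes $v,v'$ with different $\mathrm{wl}_{t+1}$-colors, and let $M,M'$ be the multisets of $y$-values on their closed neighborhoods. Either $M\ne M'$, or $M=M'$ and $y_v\ne y_{v'}$.

Suppose that $M\ne M'$. Values of memory nodes never equal values of original nodes, and each multiset contains exactly one memory value. Thus $M$ and $M'$ are not proportional. The first head outputs $(\log Z_M)'(\theta)$, where $Z_M(\theta)=\sum_{y\in M}e^{\theta y}$. By linear independence of exponentials, $Z_M/Z_{M'}$ is not constant. The two outputs are therefore distinct analytic functions of $\theta$, and they agree on an at most countable set. There are countably many pairs of nodes up to isomorphism, so one $\theta>0$ works for all of them.

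Suppose that $M=M'$ and, without loss of generality, $p=y_v<y_{v'}=q$. Both $p$ and $q$ occur in $M$. In the second head, the ratio of the unnormalized weights that $v$ and $v'$ give to a value $y$ is

$$R(y)=\exp\big(g(y-p)-g(y-q)\big).$$

Since $g$ is convex, $R$ is nondecreasing. Moreover, $R(p)=e^{\kappa(q-p)}<e^{q-p}=R(q)$. The attention distribution of $v'$ has full support on $M$, so under it $y$ and $R(y)$ have strictly positive covariance. Hence $\mathbb E[yR]/\mathbb E[R]>\mathbb E[y]$. These are the outputs of the second head at $v$ and $v'$.

The two outputs $(z_1,z_2)$ thus determine $\mathrm{wl}_{t+1}$. They take countably many values, so some $\eta>0$ makes $z_1+\eta z_2$ injective on those values. Use this as $y$ for the next layer. □

### A.2 PROOF OF COROLLARIES

*Proof of Corollary 1.* Theorem 1 shows that (a) implies (b). Conversely, suppose that the labeling is a function of $\chi_i$. Apply Theorem 2(i) with a sufficiently large $L\equiv i\pmod2$. Nodes with different labels then have different states, and an MLP can interpolate the labels on the finite set of states. □

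*Proof of Corollary 2.* Let $U_i$ be the space of vectors on $V^*\sqcup V'^*$ that are functions of $\chi_i$. Then $BU_i\subseteq U_{1-i}$, so $B^2U_i\subseteq U_i$. By hypothesis, $B$ is invertible and its distinct eigenvalues have distinct squares. Both $B$ and $B^{-1}$ are therefore polynomials in $B^2$. It follows that $U_i=BU_i\subseteq U_{1-i}$, so $U_0=U_1$.

The common partition is equitable for the adjacency matrix $B-I$. The columns of the seed matrix $BD^{-\beta/2}X$ lie in $U_1$, hence so do those of $D^{-\beta/2}X$. Since $X$ is one-hot, features are constant on the classes. Equal $\chi_i$ thus implies equal stable WL color.

Conversely, place the stable WL partition on both sides of the doubles. This gives an equitable partition on whose classes the seeds are constant. So equal stable WL color implies equal $\chi_0$ and equal $\chi_1$. □

*Proof of Corollary 3.* Run forgetful refinement with $Y=X$. For any admissible pair, induction shows that $c_t$ and $H^{(t)}$ are constant on the classes of $Q_{t\bmod2}$ for all $t\ge1$. The pair $(\Pi_0,\Pi_1)$ is admissible by (E), so it is the coarsest one.

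To attain it, maintain $h_v^{(t)}=\varphi_t(c_t(v))$ with linearly independent vectors $\varphi_t(c)$. Then $(PH^{(t)})_v=c_{t+1}(v)\Phi_t$, with $\Phi_t$ as in Lemma 2. Choose a linear functional $\ell$ with distinct values $r_1<\dots<r_k$ on the colors at time $t+1$, and put $r_0=r_1-1$. Using the bias, let unit $j$ compute $\mathrm{ReLU}(\ell(c)-r_{j-1})$. The resulting vectors again form a triangular matrix with positive diagonal. The network therefore induces the partition by $c_L$, which is $\Pi_{L\bmod2}$ for $L\ge m^3$. □

### A.3 ON THE NUMBER OF MEMORY NODES

We prove Remark 1, keeping $\chi_i$ defined with one memory node. The neighbors of $v^i$ of largest degree are the copies of $\Omega$ on the other side, and these share a stable color. So $\chi_i(v)$ determines $\chi_{1-i}(\omega)$, and in turn the pair $\Gamma=(\chi_0(\omega),\chi_1(\omega))$. By deleting one copy of $\chi_{1-i}(\omega)$, it also determines the multiset of $\chi_{1-i}$-colors on $N[v]\cap V$. In particular, $\Gamma$ determines both color multisets on $V$.

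Now run a pooling network with several memory nodes. We claim that, for $t\ge1$, the state of each $v\in V$ is a function of $\chi_t(v)$ and each memory state is a function of $\Gamma$. For $t=1$, the seeds $s_v$ and $s_\omega$ supply the required feature multisets. At the next layer, an original node pools the states on $N[v]\cap V$ with the memory states, and all of these are determined by $\chi_{t+1}(v)$. A memory node pools its own state with the states on $V$, and these are determined by $\Gamma$. This completes the induction. □
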